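\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\SPD}{\textsf{SPD}}
\newcommand{\Sk}{\mathcal{S}_\kappa}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\title{Moving Fr\'echet Averages as an Order-Optimal Memory\\ for Lipschitz Curves of Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical recurrent models for symmetric positive definite (SPD) matrices, such as the SPD-SRU, keep nothing of the past except moving Fr\'echet averages at several scales. We study how much these averages retain. We use the Stein or the affine-invariant metric, assume spectra in a fixed interval, and start the averages at the first observation. We prove that their exact final values at $K$ explicit scales determine an $L$-Lipschitz curve, sampled at spacing $1/T$, up to $L^2$ error $e^{O(L)}/K$. Here $L\ge1$ and $K\lesssim(T/L)^{1-\gamma}$, for any fixed $\gamma\in(0,1)$. An SPD-SRU layer with one more scale achieves $O(L/K)$, and for $K\ge L$ no continuous memory of that size has a better order. The constants depend neither on $T$ nor on the matrix size. In continuous time, separated rates $\nu_j>1$ determine every finite-energy curve if and only if $\sum1/\nu_j=\infty$. With no regularity in time, any $CT$ scales bounded away from $1$ still determine the sequence exactly. For the Stein metric, however, we construct a noisy and a noiseless sequence with different trends whose averages agree asymptotically at every scale. This cannot happen for arithmetic averages.
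\end{abstract}

\section{Introduction}

Covariance descriptors of video frames and diffusion tensors along a fiber tract are ordered data on the manifold $\SPD(n)$ of symmetric positive definite matrices. A recurrent model has to compress such a sequence into a state of fixed size. In Euclidean space, the statistical recurrent unit (SRU) of Oliva, P\'oczos and Schneider \cite{oliva} uses exponential moving averages at several scales as its state. Chakraborty et al.\ \cite{spdsru} replaced these by weighted Fr\'echet means and obtained the SPD-SRU, a competitive model with very few parameters. Further geometric architectures have followed \cite{manifoldnet,geodyn}. The SPD-SRU rests on the premise that averages at several scales preserve the history of the input. The analysis in \cite{spdsru} concerns the estimation of one mean and leaves this premise open.

In Euclidean space the premise is well understood. A moving average is a value of the generating function of the input, or of its Laplace transform in continuous time. Exact recovery is then a matter of Vandermonde matrices \cite{orvieto}. The M\"untz--Sz\'asz theorem, applied to linear recurrent networks in \cite{li}, says which infinite sets of scales suffice, and Newman's M\"untz--Jackson theorem \cite{newman} gives rates. Other linear memories store polynomial projections of the input \cite{hippo}, recently also in a moving frame \cite{shippo}.

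A moving Fr\'echet average is a composition of $T$ nonlinear maps of noncommuting matrices, so these arguments do not apply to it. Uniqueness theorems are known for some other nonlinear transforms of a path, notably the signature \cite{hl} and the Weyl function of a Schr\"odinger operator (see \cite{simon}). Those transforms come from linear differential equations, and we have no such representation here. We know of no earlier result that recovers a sequence from its moving Fr\'echet averages on a curved space.

The {\bf main contribution} of this paper is such a recovery theory on $\SPD(n)$. For matrices with spectra in a fixed interval, and averages started at the first observation, we prove nonlinear counterparts of the three Euclidean results:
\begin{itemize}
\item the optimal rate $1/K$ for curves with a fixed Lipschitz constant, from $K\lesssim T^{1-\gamma}$ exactly known averages (Theorem \ref{thm:rate});
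\item the M\"untz criterion, for finite-energy curves and separated rates (Theorem \ref{thm:muntz});
\item exact recovery of arbitrary sequences from $O(T)$ scales bounded away from $1$ (Theorem \ref{thm:exact}).
\end{itemize}
None of these requires the data to commute or to lie in a small ball. Theorem \ref{thm:noise} shows where the Euclidean picture fails: for the Stein metric, noise can conceal a change of trend from all scales at once.

Our proofs adapt two known ideas. Removing the input one layer at a time by means of causality comes from inverse spectral and scattering theory \cite{simon,swg}. Turning zeros into a rate through a Blaschke product follows Newman \cite{newman}. The new work is to continue the Fr\'echet recursion to complex weights and to invert it there, with bounds uniform in $T$ and $n$.

\section{Preliminaries: Means and moving averages on $\SPD(n)$}

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for operator norms. Fix $\kappa>1$ and let
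\[
\Sk=\{X\in\SPD(n):\kappa^{-1}I\preceq X\preceq\kappa I\}.
\]
Positive constants $c,C$ may change from line to line. They never depend on $n$ or $T$.

\medskip\noindent\textbf{Two metrics:}
Throughout, $d$ is the Stein metric or the affine-invariant metric, given respectively by
\[
d^2(X,Y)=\log\det\tfrac{X+Y}2-\tfrac12\log\det(XY),\qquad d(X,Y)=|\log(X^{-1/2}YX^{-1/2})|.
\]
On $\Sk$ both are comparable to $|X-Y|$, with constants depending only on $\kappa$. We therefore measure speeds and errors in the Frobenius norm. For curves on $[0,1]$, $\|\cdot\|_2$ is the $L^2$ norm, and \emph{finite energy} means membership in $H^1$.

\medskip\noindent\textbf{Weighted Fr\'echet means:}
The Stein mean of matrices $X_i$ with weights $w_i$ is the unique solution in $\SPD(n)$ of
\begin{equation}\label{eq:stein}
Y^{-1}=\sum_i2w_i(Y+X_i)^{-1},
\end{equation}
see \cite{sra}. For either metric, the minimizer of $\alpha d^2(\cdot,M)+(1-\alpha)d^2(\cdot,X)$ is
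\[
F_\alpha(M,X)=X^{1/2}f_\alpha(X^{-1/2}MX^{-1/2})X^{1/2}=Xf_\alpha(X^{-1}M).
\]
Here $f_\alpha(z)=z^\alpha$ in the affine-invariant case, and in the Stein case \cite{salehian}
\[
f_\alpha(z)=(\alpha-\tfrac12)(z-1)+\sqrt{z+(\alpha-\tfrac12)^2(z-1)^2}.
\]
We have $F_{1-w}(M,X)=F_w(X,M)=M+wW(M,X)+O(w^2)$, where $W(M,X)=M\log(M^{-1}X)$ in the affine-invariant case and $W(M,X)=2M-4M(M+X)^{-1}M$ in the Stein case.

\begin{proposition}\label{prop:mean}
\textbf{(a)} For $\alpha\in[0,1]$, $F_\alpha$ is monotone in both arguments. In particular, it preserves order intervals such as $\Sk$.

\textbf{(b)} For $\alpha\in[0,1]$ and $z\in[\kappa^{-2},\kappa^2]$, we have $c\alpha\le zf_\alpha'(z)/f_\alpha(z)\le\min\{C\alpha,\,1-c(1-\alpha)\}$.

\textbf{(c)} There is $\rho=\rho(\kappa)>0$ such that
\begin{equation}\label{eq:local}
F_\alpha(X+v,X)=X+\alpha v+(1-\alpha)Q(\alpha,X,v),\qquad|Q|\le C|v|^2,
\end{equation}
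where $Q$ is holomorphic for $|\alpha|<2$ and complex symmetric $X,v$ with $\operatorname{dist}(X,\Sk)<\rho$ and $|v|<\rho$.
\end{proposition}

\noindent\textbf{Moving averages:}
The moving Fr\'echet average of $X_0,\dots,X_T$ at scale $\alpha$ is
\begin{equation}\label{eq:avg}
M_0^{(\alpha)}=X_0,\qquad M_t^{(\alpha)}=F_\alpha\big(M_{t-1}^{(\alpha)},X_t\big).
\end{equation}
A fixed initial state, as in \cite{spdsru}, corresponds to prescribing $X_0$. A curve $x$ on $[0,1]$ is presented through its samples $X_t=x(t/T)$. With $\alpha=e^{-\nu/T}$, the recursion \eqref{eq:avg} is a consistent one-step scheme for $\mu'=\nu W(\mu,x)$, $\mu(0)=x(0)$. Hence, for continuous $x$ and a rate $\nu>0$,
\[
\mathcal M_x(\nu):=\mu(1)=\lim_{T\to\infty}M_T^{(e^{-\nu/T})}.
\]
A tilde marks quantities that belong to a second input.

\section{The memory of statistical recurrent models on $\SPD(n)$}

\paragraph{What is the state of an SPD-SRU layer?}
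With its orthogonal translations set to the identity, the layer of \cite{spdsru} computes
\begin{equation}\label{eq:layer}
\Phi_t=F_w(X_t,R_t),\qquad M_t^{(\alpha)}=F_\alpha\big(M_{t-1}^{(\alpha)},\Phi_t\big)\quad(\alpha\in J).
\end{equation}
Here $J\subset[0,1]$ is the set of scales, and $R_t$ is a weighted Fr\'echet mean of the matrices $M_{t-1}^{(\alpha)}$. We again start every average at $X_0$. The \emph{final state} is $(M_T^{(\alpha)})_{\alpha\in J}$. The choice $w=1$ gives \eqref{eq:avg}, and $M_t^{(\alpha)}$ refers to this case unless we mention the layer.

\paragraph{How much do $K$ scales remember?}
Our main result says that $K$ averages give the same order of accuracy in $K$ as $K$ equally spaced snapshots. All proofs are given in the supplement that follows Section \ref{sec:concl}.

\begin{theorem}\label{thm:rate}
Let $0<\gamma<1$. There are $c,c',C>0$, depending only on $\kappa$ and $\gamma$, such that the following holds for all $n,T$ and all $L\ge1$. All curves below are $L$-Lipschitz maps $[0,1]\to\Sk$.

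\textbf{(a)} Let $m=\lfloor cT/L\rfloor$, $1\le K\le cm^{1-\gamma}$ and $\alpha_j=e^{-(2j+1)/m}$ for $1\le j\le K$. Any two curves satisfy
\begin{equation}\label{eq:main}
\|x-\wt x\|_2\le e^{CL}\Big(\frac{\|x'-\wt x'\|_2}{K}+9^K\delta\Big),\qquad\delta=\max_j\big|M_T^{(\alpha_j)}-\wt M_T^{(\alpha_j)}\big|.
\end{equation}

\textbf{(b)} For $1\le K\le c'T^{1-\gamma}$, there is a layer \eqref{eq:layer} with $K+1$ scales and $w=1/L$ such that any two curves with the same final state satisfy $\|x-\wt x\|_2\le CL/K$.

\textbf{(c)} For $K\ge L$, every continuous map $\Sk^{T+1}\to\SPD(n)^{K+1}$ takes the same value on the samples of two curves with $\|x-\wt x\|_2\ge c'L/K$.
\end{theorem}

\noindent\textbf{Remarks.} The scales in (a) adapt to smoothness. If $\delta=0$ and $\xi=x-\wt x\in H^s$ with $s>1$, then \eqref{eq:main} and the interpolation inequality $\|\xi'\|_2\le C_s\|\xi\|_2^{1-1/s}\|\xi\|_{H^s}^{1/s}$ give
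\[
\|\xi\|_2\le(C_se^{CL}/K)^s\|\xi\|_{H^s}.
\]
The same averages also serve every Lipschitz task. Let $S(x)$ list the $K$ averages, with the maximum of the Frobenius norms as its norm, and let $p$ be a real functional that is $1$-Lipschitz for $\|\cdot\|_2$. By \eqref{eq:main}, the Lipschitz readout $S\mapsto\inf_x\{p(x)+e^{CL}9^K|S-S(x)|\}$ computes $p$ within $2Le^{CL}/K$.

To keep the rate, \eqref{eq:main} needs the averages to exponential precision in $K$. Ill-conditioning of real scales is already present in the Euclidean problem \cite{orvieto}.

\paragraph{Which sets of scales lose nothing?}
In continuous time the criterion is the same as for the Laplace transform.

\begin{theorem}\label{thm:muntz}
Let $1<\nu_1<\nu_2<\cdots$ with $\inf_j(\nu_{j+1}-\nu_j)>0$. The map $x\mapsto(\mathcal M_x(\nu_j))_{j\ge1}$ is injective on finite-energy curves $[0,1]\to\SPD(n)$ if and only if $\sum_j1/\nu_j=\infty$.
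\end{theorem}

In particular, the rates $\nu_j=2^j$ do not determine the input, although geometric spacing is efficient for approximating a single power-law kernel \cite{cao}. In discrete time no regularity is needed.

\begin{theorem}\label{thm:exact}
Let $0<a<1$. There is $C=C(\kappa,a)$ such that, for all $n,T\ge1$ and any two distinct sequences in $\Sk^{T+1}$, the equation $M_T^{(\alpha)}=\wt M_T^{(\alpha)}$ has fewer than $CT$ solutions $\alpha\in[0,a]$.
\end{theorem}

Thus any $CT$ distinct scales in $[0,a]$ encode the sequence without loss. By invariance of domain, at least $T+1$ are necessary.

\paragraph{What happens to noisy sequences?}
Arithmetic moving averages control the trend of every bounded sequence. Indeed, let $S=\lfloor\sqrt T\rfloor$, and suppose that the averages of two bounded sequences differ by $o(1)$ uniformly in the scale. The scales $e^{-j/S}$ give $S^{-1}\sum_sp(e^{-s/S})(X_{T-s}-\wt X_{T-s})\to0$ for every polynomial with $p(0)=0$. Polynomial approximation then shows that the means over $S\le s<2S$ differ by $o(1)$. This is Karamata's argument \cite{korevaar}. Its conclusion is false for Stein means.

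\begin{theorem}\label{thm:noise}
Use the Stein metric on $\SPD(2)$. In every neighborhood of $I$ there are, for each $T$, two sequences such that
\[
\sup_{0\le\alpha\le1}d\big(M_T^{(\alpha)},\wt M_T^{(\alpha)}\big)\to0\qquad(T\to\infty),
\]
while the distance between the Stein means of $(X_{T-s})_{S\le s<2S}$ and $(\wt X_{T-s})_{S\le s<2S}$, with $S=\lfloor\sqrt T\rfloor$, has a positive lower limit.
\end{theorem}

In the construction, an alternating change of brightness slows down every long average by the same factor. For a suitable rotating input, this delay has exactly the effect of a rotation.

\section{A way to invert the moving averages}\label{sec:method}

\paragraph{Key Observation.}
Regard $M_T^{(\alpha)}$ as a power series in $\alpha$. Its coefficients of degree less than $s$ involve only the last $s$ observations, as in the linear case. To use this through Parseval's identity, we need the series on a circle whose radius is close to $1$. The obstacle is that a complex weight rotates the lag $M_t-X_t$ and barely damps it, so nonlinear errors can accumulate.

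\paragraph{Proposed Idea.}
We express the lag in a coordinate in which one update is almost multiplication by $\alpha$. The main nonlinearity then comes from the motion of the input, and is proportional to its speed. Fix an integer $N\ge2$.

\begin{proposition}\label{prop:normal}
After decreasing $\rho$, there is a map $h_X(v)=v+O(|v|^2)$, holomorphic in $(\alpha,X,v)$ on the domain of \eqref{eq:local}, such that
\[
\big|h_X\big(F_\alpha(X+v,X)-X\big)-\alpha h_X(v)\big|\le C|1-\alpha|^N\qquad(|v|<\rho/4).
\]
The constants depend only on $\kappa$ and $N$.
\end{proposition}

Define $G_\alpha(M,X)=X+h_X^{-1}(\alpha h_X(M-X))$. Let the \emph{model average} $\wh M_t$ be given by \eqref{eq:avg} with $G$ in place of $F$. From now on $\eps>0$ is sufficiently small in terms of $\kappa$ and $N$. Constants do not depend on $\eps$ or on the integer $m\in[1,T]$.

\begin{definition}
Put $q_t=X_{t-1}-X_t$. A sequence of complex symmetric matrices is \emph{slow} if $\operatorname{dist}(X_t,\Sk)\le\rho/2$ for all $t$, and $\sum|q_t|^2\le\eps^2/m$ over every set of at most $m$ consecutive indices. A \emph{slow pair} consists of two sequences in $\Sk$ that satisfy the last condition with $\eps/2$ in place of $\eps$.
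\end{definition}

Let $r=e^{-1/m}$, and let $\|\cdot\|_{(r)}$ be the root mean square over the circle $|\alpha|=r$. For a slow pair put
\[
\xi_t=X_t-\wt X_t,\qquad U_t=M_t-\wt M_t,\qquad\Delta=\eps\max_t|\xi_t|+\Big(m\sum_{t=1}^T|\xi_t-\xi_{t-1}|^2\Big)^{1/2}.
\]
Let $\wh U_t$ be the difference of the two model averages, and set $V=\wh U_T-\xi_T$ and $Z=U_T-\wh U_T$.

\begin{proposition}\label{prop:bounds}
Let $|\alpha|\le r$.

\textbf{(a)} For a slow sequence, $\wh M_t$ is defined and holomorphic in $\alpha$ and in the sequence, with
\[
|\wh M_t-X_t|\le C\eps,\qquad\|\wh M_t-X_t\|_{(r)}\le C\eps/\sqrt m.
\]
Where $m|1-\alpha|^N\le\eps^2$, the true average $M_t$ is also defined and holomorphic, and $|M_t-\wh M_t|\le Cm|1-\alpha|^N$.

\textbf{(b)} For a slow pair, $|V|\le C\Delta$ and $\|V\|_{(r)}\le C\Delta/\sqrt m$. Where $m|1-\alpha|^N\le\eps^2$, we have $|Z|\le C\eps^{-1}\Delta\,m|1-\alpha|^N$.
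\end{proposition}

We also regard functions of $\alpha$ as functions of $\lambda$, through
\begin{equation}\label{eq:lambda}
\alpha=e^{-(1+\lambda)/m},\qquad\Re\lambda\ge0.
\end{equation}
The next estimate replaces Parseval's identity.

\begin{proposition}\label{prop:strip}
For a slow pair, in the variable $\lambda$,
\[
\frac1T\sum_{t=1}^T|\xi_t|^2\le C^{T/m}\int_{-\pi m}^{\pi m}\frac{|\wh U_T(1+iy)|^2}{1+y^2}\,dy.
\]
\end{proposition}

The scales of Theorem \ref{thm:rate} are the points $\lambda=2,4,\dots,2K$. If $U_T$ vanishes there, a telescoping Blaschke product shows that the integral is $O(\Delta^2/K^2)$.

\section{Conclusions}\label{sec:concl}

For Lipschitz inputs with bounded spectra, and in the range of $K$ covered by Theorem \ref{thm:rate}, the exact state of one SPD-SRU layer is an order-optimal memory. The M\"untz criterion and, up to a constant, the Vandermonde count also carry over from Euclidean space. Stable recovery of the trend of a noisy sequence does not. We have not determined whether the factor $e^{CL}$ is necessary for the plain averages, or whether one can take $\gamma=0$. Our results concern the information in the state. They do not assert that training finds the parameters or the readout.

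\appendix
\section*{Supplement: Proofs}

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
(a) Since $F_\alpha(M,X)=F_{1-\alpha}(X,M)$, it suffices to show that $f_\alpha$ is operator monotone. We use Loewner's characterization by Pick functions \cite[Ch.~V]{bhatia}. The powers $z^\alpha$ are standard, and they include the Stein cases $\alpha=0,\frac12,1$. Otherwise put $\beta=\alpha-\frac12$. The radicand equals $\beta^2(z+p)(z+1/p)$ for some $p>0$. The function $g=\sqrt{(z+p)(z+1/p)}$ is a Pick function with slope $1$ at infinity. By the Nevanlinna representation, $g-z$ is a Pick function too. Hence so is $f_\alpha=|\beta|(g-z)+(|\beta|+\beta)z-\beta$.

(b) The affine-invariant case is immediate. In the Stein case $f=f_\alpha(z)$ lies between $1$ and $z$, and \eqref{eq:stein} reads $\alpha\tanh(\frac12\log\frac zf)=(1-\alpha)\tanh(\frac12\log f)$. Differentiation gives
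\[
zf'/f=\frac{\alpha s_1}{\alpha s_1+(1-\alpha)s_2},
\]
where $s_1,s_2\in[c,1]$ are the values of $\operatorname{sech}^2$ at the two arguments.

(c) The function $f_\alpha(1+z)$ is holomorphic for $|\alpha|<3$ and small $z$. It equals $1+\alpha z+O(z^2)$, and it equals $1+z$ when $\alpha=1$. Thus $f_\alpha(1+z)=1+\alpha z+(1-\alpha)\sum_{k\ge2}c_k(\alpha)z^k$, with $|c_k|\le C^k$ for $|\alpha|\le2$. Take $Q=\sum_kc_k(\alpha)X(X^{-1}v)^k$ and use $|X(X^{-1}v)^k|\le\|X^{-1}\|^{k-1}|v|^k$.
\end{proof}

In what follows, bounds on derivatives come from Cauchy's estimates on smaller balls. They are therefore independent of $n$.

\begin{proof}[Proof of Proposition \ref{prop:normal}]
We carry out a Poincar\'e linearization order by order in $\omega=1-\alpha$. Write
\[
\phi(v)=F_\alpha(X+v,X)-X=v+\omega Y(v)+O(\omega^2),\qquad Y(v)=-v+Q(1,X,v).
\]
On a small ball the flow $\psi_\tau$ of $Y$ satisfies $|\psi_\tau v|\le e^{-3\tau/4}|v|$.

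Suppose that $h\circ\phi-\alpha h=\omega^jg$, with $g(\alpha,X,v)$ holomorphic and $O(|v|^2)$. For $j=1$ this holds with $h(v)=v$. The integral
\[
k(v)=\int_0^\infty e^\tau g(1,X,\psi_\tau v)\,d\tau
\]
converges, is holomorphic and $O(|v|^2)$, and satisfies $\partial k\,[Y]+k=-g(1,X,\cdot)$. We also have
\[
k\circ\phi-\alpha k=\omega(\partial k\,[Y]+k)+O(\omega^2).
\]
So the defect of $h+\omega^{j-1}k$ is divisible by $\omega^{j+1}$. On a smaller ball the quotient is $O(|v|^2)$, by the maximum principle in $\alpha$. Repeat until $j=N$.
\end{proof}

The contraction principle gives $h_X^{-1}(u)=u+O(|u|^2)$ on a ball of uniform radius. Since $G_1(M,X)=M$, the map $G$ also has the form \eqref{eq:local}, with a different $Q$.

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
(a) Consider the change of base point $\Theta_t(u)=h_{X_t}\big(q_t+h_{X_t+q_t}^{-1}(u)\big)$. It is the identity when $q_t=0$, and its derivative in $q_t$ is $\Id+O(|q_t|+|u|)$. Therefore
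\begin{equation}\label{eq:theta}
\Theta_t(u)=u+q_t+O\big(|q_t|(|q_t|+|u|)\big),\qquad\partial\Theta_t=\Id+O(|q_t|).
\end{equation}
Splitting into blocks of length $m$ and using Cauchy--Schwarz gives
\[
\sum_sr^s|q_{t-s}|\le2\eps,\qquad\sum_sr^s|q_{t-s}|^2\le2\eps^2/m.
\]
The coordinates $\wh u_t=h_{X_t}(\wh M_t-X_t)$ obey $\wh u_0=0$ and $\wh u_t=\alpha\Theta_t(\wh u_{t-1})$. Inductively, $|\wh u_t|\le r(|\wh u_{t-1}|+2|q_t|)$ and hence $|\wh u_t|\le4\eps$. So the recursion stays in its domain. Unrolling it and applying Parseval's identity to the linear part $\sum_s\alpha^{s+1}q_{t-s}$ gives
\[
\|\wh u_t\|_{(r)}\le\frac{\sqrt2\,\eps}{\sqrt m}+\frac{C\eps^2}m+C\eps\max_{k<t}\|\wh u_k\|_{(r)}.
\]
For small $\eps$ this yields $\|\wh u_t\|_{(r)}\le C\eps/\sqrt m$.

The true coordinates obey $u_t=\alpha\Theta_t(u_{t-1})+O(|1-\alpha|^N)$. Since $(1-r)^{-1}\le2m$, the same induction gives $|u_t|\le4\eps+C\eps^2$. Subtracting the two recursions and using \eqref{eq:theta},
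\[
\max_t|u_t-\wh u_t|\le C\eps\max_t|u_t-\wh u_t|+Cm|1-\alpha|^N.
\]
Absorb the first term on the right and apply $h_{X_t}^{-1}$.

(b) Assume $\Delta>0$. The sequence $\wt X_t+z\xi_t$ is slow for all complex $z$ within $c\eps/\Delta$ of $[0,1]$. Apply Cauchy's estimate in $z$ to each of the three bounds in (a), and integrate over $z\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strip}]
Put $D_t=\wh U_t/(1-\alpha)$, which is holomorphic for $|\alpha|\le r$. Fix times $a<b\le a+m$ and let $\sigma^2=\sum_{a<t\le b}|\xi_t|^2$. We claim that
\begin{equation}\label{eq:window}
\sigma+\|D_a\|_{(r^2)}\le C\|D_b\|_{(r^2)}.
\end{equation}

Interpolate linearly, with parameter $\tau\in[0,1]$, between the two model averages at time $a$ and between the two inputs. Run the model recursion from time $a$ to time $b$. In this paragraph and the next, $M_t,X_t,q_t$ refer to the interpolated trajectory, $v_t=M_t-X_t$, and a dot denotes $d/d\tau$. The initial lag $v_a$ satisfies the two bounds of Proposition \ref{prop:bounds}(a), by convexity. The proof of that proposition, with this extra initial term, gives
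\[
|v_t|\le C\eps,\qquad\|v_t\|_{(r^2)}\le\|v_t\|_{(r)}\le C\eps/\sqrt m\qquad(a\le t\le b).
\]

Let $\ell_t=\partial h_{X_t}(v_t)=\Id+O(|v_t|)$. At the point $(M_{t-1},X_t)$, the definition of $G$ gives
\[
\ell_t\,\partial_MG=\alpha\,\partial h_{X_t}(q_t+v_{t-1})=\alpha A_t\ell_{t-1},\qquad A_t=\Id+O(|q_t|).
\]
The form \eqref{eq:local} of $G$ gives
\[
\ell_t\,\partial_XG=(1-\alpha)(\Id+E_t),\qquad\|E_t\|\le C(|v_t|+|v_{t-1}|+|q_t|).
\]
Set $P_0=\ell_b^{-1}$ and $P_s=\ell_b^{-1}A_b\cdots A_{b-s+1}$. By the chain rule,
\begin{equation}\label{eq:chain}
\frac{\dot M_b}{1-\alpha}=\alpha^{b-a}P_{b-a}\ell_aD_a+\sum_{s<b-a}\alpha^sP_s(\Id+E_{b-s})\xi_{b-s}.
\end{equation}
Since $\sum_{a<t\le b}|q_t|\le\eps$, we have
\[
\sup_\alpha\|P_0-\Id\|+\sum_{s\ge1}\sup_\alpha\|P_s-P_{s-1}\|\le C\eps.
\]

Let $p_k=\sum_{k\le s<b-a}\alpha^s\xi_{b-s}$. Parseval's identity gives $\|p_k\|_{(r^2)}\le\sigma$ and $\|p_0\|_{(r^2)}\ge e^{-2}\sigma$. Summation by parts gives
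\[
\sum_s\alpha^s(P_s-\Id)\xi_{b-s}=(P_0-\Id)p_0+\sum_{k\ge1}(P_k-P_{k-1})p_k,
\]
which has norm at most $C\eps\sigma$. The terms of \eqref{eq:chain} that contain $E$ have total norm at most $C\eps m^{-1/2}\sum_s|\xi_{b-s}|\le C\eps\sigma$. Integrating in $\tau$, we obtain
\[
D_b=\alpha^{b-a}\Pi D_a+p_0+\eta,\qquad\sup_\alpha\|\Pi-\Id\|\le C\eps,\qquad\|\eta\|_{(r^2)}\le C\eps\sigma,
\]
with $\Pi$ and $\eta$ holomorphic in $\alpha$. The orthogonal projection onto polynomials of degree less than $b-a$ annihilates the first term and fixes $p_0$. Hence $(e^{-2}-C\eps)\sigma\le\|D_b\|_{(r^2)}$. On the circle, $|\alpha|^{b-a}\ge e^{-2}$ and $\|\Pi^{-1}\|\le2$, so the same identity now bounds $D_a$. This proves \eqref{eq:window}.

Applying \eqref{eq:window} to $\lceil T/m\rceil$ successive windows, starting with the last, gives $\sum_{t\ge1}|\xi_t|^2\le C^{T/m}\|D_T\|_{(r^2)}^2$. The circle $|\alpha|=r^2$ corresponds to $\lambda=1+iy$ with $|y|\le\pi m$, and there $|1-\alpha|^2\ge c(1+y^2)/m^2$. So $\|D_T\|_{(r^2)}^2$ is at most $Cm$ times the stated integral. Finally, $m\le T$.
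\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

\paragraph{Part (a).}
Choose $N\ge2/\gamma$, then $\eps$, and put $c=\eps/5$. Since $L/T\le c/m$, the samples form a slow pair. Also $T/m\le2L/c$. Write $\xi=x-\wt x$, and work in the variable \eqref{eq:lambda} on the half-disc
\[
\Omega=\{\Re\lambda\ge0,\ |\lambda|\le4K\}.
\]
There $|1-\alpha|\le5K/m\le\eps m^{-\gamma}$, so $m|1-\alpha|^N\le\eps^2/m$. By Proposition \ref{prop:bounds}, $U=U_T=\xi_T+V+Z$ is holomorphic on $\Omega$ and $|Z|\le C\Delta/K$. By definition, $|U(2j)|\le\delta$ for $1\le j\le K$.

\emph{The last sample.} Cauchy--Schwarz for the Taylor series of $V$ in $\alpha$ gives
\[
|V(2K)|\le\|V\|_{(r)}(1-e^{-4K/m})^{-1/2}\le C\Delta/\sqrt K.
\]
Moreover $\max_t|\xi_t|\le|\xi_T|+\|\xi'\|_2$ and $\sum_t|\xi_t-\xi_{t-1}|^2\le\|\xi'\|_2^2/T$, so $\Delta\le\eps|\xi_T|+2\|\xi'\|_2$. As $\eps$ is small, we conclude that
\begin{equation}\label{eq:last}
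|\xi_T|\le\delta+C\Delta/\sqrt K,\qquad\Delta\le C(\delta+\|\xi'\|_2).
\end{equation}

\emph{Creating zeros.} Let $b_j(\lambda)=(\lambda-2j)/(\lambda+2j)$ and
\[
\mathcal I(\lambda)=\sum_{j=1}^KU(2j)\prod_{k\ne j}\frac{b_k(\lambda)}{b_k(2j)}.
\]
We have $\prod_{k\ne j}|b_k(2j)|=2(j!)^2(K-j)!/(K+j)!\ge2\cdot3^{-K-j}$. Hence $|\mathcal I|\le9^K\delta$ on $\Omega$. The function $U-\mathcal I$ vanishes at $2,4,\dots,2K$, which are the zeros in $\Omega$ of
\[
B(\lambda)=\prod_{j=1}^Kb_j(\lambda)\,\frac{16K^2+2j\lambda}{16K^2-2j\lambda}.
\]
The function $B$ has no poles in $\Omega$, and $|B|=1$ on $\partial\Omega$. On $\Re\lambda=1$ the product of the $|b_j|$ telescopes to $|1+iy|/|2K+1+iy|$. Each remaining factor has modulus at most $1+2/(7K)$ there. Therefore
\begin{equation}\label{eq:blaschke}
|B(1+iy)|^2\le(1+y^2)/K^2.
\end{equation}

\emph{Low frequencies.} The quotient $R=(U-\mathcal I)/B$ is holomorphic on $\Omega$. By \eqref{eq:last}, $|R|\le|V|+\beta$ on $\partial\Omega$, where $\beta=C(\Delta/\sqrt K+9^K\delta)$. Let $\mathcal P$ be the harmonic extension of $|V|^2$ from the circle $|\alpha|=r$ to the disc. By subharmonicity, $|V|^2\le\mathcal P$ throughout the disc. The maximum principle for $|R|^2$ then gives $|R|^2\le2\mathcal P+2\beta^2$ on $\Omega$. By the mean value property,
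\[
\int_{-\pi m}^{\pi m}\mathcal P(1+iy)\,dy=2\pi m\|V\|_{(r)}^2\le C\Delta^2.
\]
Since $\wh U_T=BR+\mathcal I-Z$, it follows from \eqref{eq:blaschke} that
\[
\int_{-K}^K\frac{|\wh U_T(1+iy)|^2}{1+y^2}\,dy\le C\Big(\frac{\Delta^2+K\beta^2}{K^2}+81^K\delta^2\Big)\le C\Big(\frac{\Delta^2}{K^2}+81^K\delta^2\Big).
\]

\emph{High frequencies.} For $K<|y|\le\pi m$, use $\wh U_T=\xi_T+V$. This part of the integral is at most $C(|\xi_T|^2/K+\Delta^2/K^2)\le C(\Delta^2/K^2+\delta^2)$.

Now \eqref{eq:main} follows from Proposition \ref{prop:strip}, from \eqref{eq:last}, and from the sampling inequality
\begin{equation}\label{eq:sample}
\|\xi\|_2\le\Big(\frac1T\sum_{t=1}^T|\xi_t|^2\Big)^{1/2}+\frac{\|\xi'\|_2}T.
\end{equation}

\paragraph{Part (b).}
Include the scale $\alpha=1$, whose average stays at $X_0$, and give it all the weight in $R_t$. Two curves with the same final state then have the same $X_0$. The other scales compute \eqref{eq:avg} for the curve $\varphi=F_w(x,X_0)$, which lies in $\Sk$ and starts at $X_0$.

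For symmetric $A,B$ with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $a_i,b_j$,
\[
|f(A)-f(B)|^2=\sum_{i,j}(f(a_i)-f(b_j))^2\langle u_i,v_j\rangle^2.
\]
With Proposition \ref{prop:mean}(b), this gives, for $X,Y\in\Sk$ and some $C_1\ge1$,
\[
C_1^{-1}w|X-Y|\le|F_w(X,X_0)-F_w(Y,X_0)|\le C_1w|X-Y|.
\]
For $w=1/L$ the curves $\varphi,\wt\varphi$ are thus $C_1$-Lipschitz. Choose the other $K$ scales by part (a), with $C_1$ in place of $L$. This is allowed if $c'$ is small. Then $\|x-\wt x\|_2\le C_1L\|\varphi-\wt\varphi\|_2\le CL/K$.

\paragraph{Part (c).}
We use the Borsuk--Ulam method of \cite{dhm}. Let $k=K+1$, and consider the unit sphere in the space of polynomials $p$ of degree at most $k$ with symmetric matrix coefficients. Such a $p$ has at most $k$ zeros. So $\sigma(p)$, the $k$-th largest of $|p(1)|,\dots,|p(2k)|$, is positive. It is also continuous and even. Let $\chi$ be the tent function of height $1$ supported on $[0,1]$, and put
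\[
x_p(\tau)=I+a\sum_{j=1}^{2k}\chi(2k\tau-j+1)\frac{p(j)}{\max\{|p(j)|,\sigma(p)\}},\qquad a=\frac{(1-\kappa^{-1})L}{4k}.
\]
This is an $L$-Lipschitz curve in $\Sk$, and it depends continuously on $p$. The sphere has dimension at least $\dim\SPD(n)^k$, so the given map agrees on the samples of $x_p$ and $x_{-p}$ for some $p$. At least half of the $2k$ tents have height $a$. Hence $\|x_p-x_{-p}\|_2\ge2a/\sqrt6$. \qed

\section{Proof of Theorem \ref{thm:muntz}}

\paragraph{Sufficiency.}
Suppose that $\sum1/\nu_j=\infty$ and $\mathcal M_x(\nu_j)=\mathcal M_{\wt x}(\nu_j)$ for all $j$. Choose $\kappa$ so that both curves lie in $\Sk$, and take $N=2$. Since $\sum_t|q_t|^2\le\|x'\|_2^2/T$, there is an integer $p$ such that the samples form a slow pair whenever $T=pm$. Let $m\to\infty$.

By Proposition \ref{prop:bounds}, the functions $\wh U_T$ are uniformly bounded on $\Re\lambda>0$, and $Z\to0$ at each fixed $\lambda$. Every locally uniform subsequential limit of $\wh U_T$ therefore vanishes at the points $\nu_j/p-1$ that are positive. These points violate the Blaschke condition, so the limit is zero. By Montel's theorem and dominated convergence, the integral in Proposition \ref{prop:strip} tends to $0$. Then \eqref{eq:sample} gives $x=\wt x$.

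\paragraph{Necessity.}
We use a theorem of Schwartz \cite{schwartz}. If $\lambda_j>0$ are separated and $\sum1/\lambda_j<\infty$, then for each $b>0$ the norms of $L^2(0,b)$ and $L^2(0,\infty)$ are equivalent on the span of the functions $e^{-\lambda_js}$.

Suppose that $\sum1/\nu_j<\infty$. For $q\in L^2(0,1)$ with complex symmetric values and $\|q\|_2<\eps$, define $x_q(1-s)=I+\int_0^sq$. Its samples are slow for $m=T$. By Proposition \ref{prop:bounds}(a), $\wh M_T-I$ is holomorphic in $(q,\lambda)$ and uniformly bounded. Its squared norm has uniformly bounded integral over each segment $\Re\lambda=\sigma>0$, $|\operatorname{Im}\lambda|\le\pi T$. For real $q$ and $\lambda>0$ it converges to $\mathcal M_{x_q}(1+\lambda)-I$.

Vitali's theorem, applied on finite-dimensional slices, gives convergence for all $(q,\lambda)$. By Fatou's lemma the limit is bounded in the Hardy space $H^2$ of the half-plane. The Paley--Wiener theorem now gives a bounded map $q\mapsto A_q\in L^2(0,\infty)$ such that, for real $q$,
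\[
\mathcal M_{x_q}(1+\lambda)-I=\int_0^\infty e^{-\lambda s}A_q(s)\,ds.
\]
This map is holomorphic, because it is bounded and its pairings with the total family $e^{-\lambda s}$ are holomorphic. It is real for real $q$, and $A_0=0$. Since $W(M,X)=X-M+O(|X-M|^2)$, the linearization of $\mathcal M_{x_q}(\nu)-I$ at $q=0$ is $\int_0^1e^{-\nu s}q(s)\,ds$. So the derivative of $A$ at $0$ is $q\mapsto e^{-s}q(s)\mathbf 1_{(0,1)}$.

Restrict to real $q$. Let $E$ be the closed span of the functions $e^{-(\nu_j-1)s}$ with symmetric matrix coefficients, and let $P_E$ be the orthogonal projection onto it. The derivative of $q\mapsto P_EA_q$ at $0$ is the adjoint of
\[
\mathcal R:E\to L^2(0,1),\qquad\mathcal Rg=e^{-s}g|_{(0,1)}.
\]
By Schwartz's theorem with $b=1$, $\mathcal R$ is bounded below. By the case $b=\frac12$, its closed range contains no nonzero function that vanishes on $(0,\frac12)$. Hence $\mathcal R^*$ is onto and has a nonzero kernel. The implicit function theorem yields a small $q\ne0$ with $P_EA_q=0$. The nonconstant curve $x_q$ then has $\mathcal M_{x_q}(\nu_j)=I$ for all $j$, as does the constant curve $I$. \qed

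\section{Proof of Theorem \ref{thm:exact}}

In this proof, neighborhoods are taken in the operator norm, and $U_t=M_t-\wt M_t$ is a function of $\alpha$. For $M,X\in\Sk$ we have
\[
\|(z-X^{-1}M)^{-1}\|\le\kappa/\operatorname{dist}(z,[\kappa^{-2},\kappa^2]).
\]
The holomorphic functional calculus therefore extends $F$ to a complex neighborhood of $[0,1]\times\Sk^2$. The radius of this neighborhood, and the bounds on $F$ and its derivatives, are independent of $n$.

\emph{Continuation.} Fix $\alpha_0\in[0,a]$. By Proposition \ref{prop:mean}(a,b), $\partial_MF_{\alpha_0}$ is a positive linear map and $\partial_MF_{\alpha_0}[M]\preceq(1-c)F_{\alpha_0}(M,X)$. A product of $s$ consecutive Jacobians along the real trajectory is thus positive, and maps $M_t$ to at most $(1-c)^sM_{t+s}$. Its norm on complex symmetric matrices is at most $2\kappa^2(1-c)^s$. For complex $\alpha$, the differences $e_t=M_t^{(\alpha)}-M_t^{(\alpha_0)}$ satisfy
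\[
e_0=0,\qquad e_t=\partial_MF_{\alpha_0}[e_{t-1}]+O\big(|\alpha-\alpha_0|+\|e_{t-1}\|^2\big).
\]
Induction gives $\|e_t\|\le C|\alpha-\alpha_0|$ when $|\alpha-\alpha_0|$ is below a fixed constant. So all averages are holomorphic, and stay close to $\Sk$, on a fixed bounded convex neighborhood $\mathcal O$ of $[0,a]$. The Lipschitz bound on $F$ then gives
\begin{equation}\label{eq:up}
\sup_{\mathcal O}\|U_T\|\le C^T\max_t\|X_t-\wt X_t\|.
\end{equation}

\emph{Lower bound.} We have $F_\alpha(M,X)=X+\alpha W(X,M)+O(\alpha^2)$, and the remainder is $C|\alpha|^2$-Lipschitz in $M$. Near $\Sk$,
\[
\|M-\wt M\|\le C\|W(X,M)-W(X,\wt M)\|.
\]
This follows from $M=X\exp(X^{-1}W(X,M))$ in the affine-invariant case, and from the resolvent identity for $(M+X)^{-1}$ in the Stein case. On a fixed, sufficiently small circle $|\alpha|=r_0$ in $\mathcal O$ we therefore have
\[
\|U_{t-1}\|\le C\big(\|U_t\|+\|X_t-\wt X_t\|\big).
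\]
Let $\theta_t$ be the maximum of $\|U_t\|$ on this circle. Since $U_t(0)=X_t-\wt X_t$, the maximum principle gives $\|X_t-\wt X_t\|\le\theta_t$. Hence $\theta_{t-1}\le C\theta_t$, and $0<\max_t\|X_t-\wt X_t\|\le C^T\theta_T$.

\emph{Counting zeros.} Compose $U_T$ with a linear functional of norm one that attains $\theta_T$ at a point $\alpha_*$ of the circle. By \eqref{eq:up}, the resulting scalar function $g$ satisfies $\sup_{\mathcal O}|g|\le C^T|g(\alpha_*)|$, with $g(\alpha_*)\ne0$. Map $\mathcal O$ conformally onto the unit disc, sending $\alpha_*$ to $0$. By compactness of the circle, $[0,a]$ is mapped into a disc whose radius is less than $1$ and independent of $\alpha_*$. Jensen's formula bounds the number of zeros in that disc by $CT$. \qed

\section{Proof of Theorem \ref{thm:noise}}

Let $\mathcal N$ be a small closed operator-norm ball around $I$, inside the given neighborhood. It is an order interval, so the updates preserve it. Put $w=1-\alpha$. By \eqref{eq:local}, an update is $M\mapsto M+w(X-M+Q)$. If $\mathcal N$ is small, then $\|\partial_MQ\|\le\frac12$ on it. Each update is therefore a $(1-w/2)$-contraction in $M$ and moves $M$ by $O(w)$. Also $\|\partial_MW+\Id\|\le\frac12$.

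Identify the traceless symmetric $2\times2$ matrices with $\mathbb C$, so that conjugation $g_\theta$ by the rotation through $\theta/2$ acts as multiplication by $e^{i\theta}$. The means commute with $g_\theta$. Fix a small $b_*>0$, and for $0\le b\le b_*$ put
\[
W_b(M,X)=\tfrac12\big(W(M,e^bX)+W(M,e^{-b}X)\big).
\]
The formula for $W$ gives $W_b(X,X)=0$ and $\partial_XW_b(I,I)=-\partial_MW_b(I,I)=\eta_b\Id$, where $\eta_b=\operatorname{sech}^2(b/2)$.

\emph{Matching two spirals.} For a matrix $x$ near $I$, consider
\begin{equation}\label{eq:spiral}
-\mu'(\tau)=W_b\big(\mu(\tau),g_{\log\tau}x\big),\qquad\tau>0.
\end{equation}
Its solutions with values in $\mathcal N$ are the solutions of
\[
\mu(\tau)=\int_\tau^\infty e^{\tau-\sigma}\big[\mu(\sigma)+W_b(\mu(\sigma),g_{\log\sigma}x)\big]\,d\sigma.
\]
The right side is a $\frac12$-contraction of the continuous maps $[0,\infty)\to\mathcal N$. So there is exactly one such solution, and $\Psi_b(x):=\mu(0)$ is smooth in $(b,x)$, with $\Psi_b(I)=I$. The derivative of $\Psi_b$ at $I$ is the identity on scalar matrices. On $\mathbb C$ it is multiplication by
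\[
\int_0^\infty\eta_be^{-\eta_b\sigma}\sigma^i\,d\sigma=\Gamma(1+i)\,\eta_b^{-i}\ne0.
\]
Let $x_0=I+z$ with $z\in\mathbb C$ small and nonzero. The implicit function theorem gives a continuous family $x_b$, $0\le b\le b_*$, with
\begin{equation}\label{eq:match}
\Psi_b(x_b)=\Psi_0(x_0),\qquad x_b=I+\eta_b^{\,i}z+O(|z|^2).
\end{equation}

\emph{The sequences.} Let $\beta:[0,1]\to[0,b_*]$ be continuous, zero outside $(\frac14,\frac34)$, and equal to $b_*$ at $\frac12$. Put $b(s)=\beta\big(\log(1+s)/\log(1+T)\big)$ and
\[
X_{T-s}=g_{\log(1+s)}x_0,\qquad\wt X_{T-s}=e^{(-1)^sb(s)}\,g_{\log(1+s)}x_{b(s)}\qquad(0\le s\le T).
\]
Both sequences lie in $\mathcal N$.

\emph{The averages agree.} By passing to subsequences, it suffices to treat weights $w=w_T$ with $\log(1/w)/\log T\to\theta\in[0,\infty]$. If $\theta<\frac14$, the last $\lfloor T^{1/4}\rfloor$ inputs coincide, and contraction makes the difference of the averages tend to $0$. If $\theta>\frac34$, the inputs coincide except in the last $O(T^{3/4})$ steps, which move each average by $O(wT^{3/4})=o(1)$.

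Otherwise $w\to0$ and $wT\to\infty$. Let $b=\beta(\theta)$, let $\mu$ solve \eqref{eq:spiral} with $x=x_b$, and fix $A>1$. Uniformly for $1/A\le ws\le A$,
\[
g_{\log w}\wt X_{T-s}=e^{(-1)^sb}g_{\log(ws)}x_b+o(1).
\]
Two consecutive updates with these rotated inputs carry $\mu(w(s+2))$ to $\mu(ws)+o(w)$. Sum these $O(A/w)$ errors and use the contraction. When $s$ reaches $1/(Aw)$, the rotated average is within $Ce^{-(A-1/A)/2}+o(1)$ of $\mu(1/A)$. The remaining steps move it by $O(1/A)$. Letting $A\to\infty$ shows that $g_{\log w}\wt M_T\to\Psi_b(x_b)$. In the same way $g_{\log w}M_T\to\Psi_0(x_0)$. These limits are equal by \eqref{eq:match}.

\emph{The trends differ.} A Stein mean $Y$ of matrices $X_i\in\mathcal N$ lies in $\mathcal N$, as one sees by testing \eqref{eq:stein} on the extreme eigenvectors of $Y$. Equation \eqref{eq:stein} is equivalent to $\sum_iw_iW(Y,X_i)=0$. After rotation by $g_{-\log S}$, every limit point $Y$ of the block means therefore satisfies
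\[
\int_1^2W_b(Y,g_{\log\tau}x_b)\,d\tau=0,
\]
with $b=0$ for the first sequence and $b=b_*$ for the second. The bound $\|\partial_MW_b+\Id\|\le\frac12$ gives $Y-I=O(|z|)$. Linearizing then gives
\[
Y=I+\eta_b^{\,i}z\int_1^2\tau^i\,d\tau+O(|z|^2).
\]
The integral has positive real part, and $\eta_{b_*}^{\,i}\ne1=\eta_0^{\,i}$ because $b_*$ is small and positive. So, for a sufficiently small fixed $z$, the two block means remain a positive distance apart. \qed

\end{document}
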